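# Extrapolating the Power-law Indian Buffet Process from its First Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

The three-parameter Indian buffet process (IBP) of Teh and Görür is specified by a rule for every customer, and its power laws are derived from that rule. We show that the rule need only be assumed for a vanishing fraction of the customers, and we find how many. Fix the parameters, and let $\Phi_N$ be the expected number of dishes tried by $N$ customers. If the first $n$ customers of an infinitely exchangeable process follow the IBP exactly, and $n\ge(1+\delta)\sqrt{N\log\Phi_N}$ for a fixed $\delta>0$, then its first $N$ customers follow the IBP up to a total variation error that vanishes as $N\to\infty$. The constant is sharp: with $1-\delta$ in place of $1+\delta$, the worst error tends to one. For a positive stability exponent we also show that Heaps' and Zipf's laws hold in mean square, without exchangeability, when any $n$ of the $N$ customers follow the IBP and $n/\sqrt N\to\infty$. This growth condition cannot be weakened.

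## 1 Introduction

The Indian buffet process (IBP) [1] is a prior for binary matrices in which the rows, called customers, select among an unbounded supply of columns, called dishes. Teh and Görür [2] gave it power-law behavior using parameters $\alpha>0$, $\sigma\in[0,1)$ and $c>-\sigma$. Writing $(x)_i$ for the rising factorial, their customer $i+1$ makes the following independent choices:

- a dish taken by $m\ge1$ earlier customers is taken with probability $\frac{m-\sigma}{i+c}$;
- a $\mathrm{Poisson}\big(\alpha\frac{(c+\sigma)_i}{(1+c)_i}\big)$ number of fresh dishes is taken.

They showed that this process is exchangeable, with the stable-beta process as its de Finetti measure. For $\sigma>0$, the expected number $\Phi_N$ of dishes among $N$ customers grows like $N^\sigma$ (Heaps' law), and the proportion of dishes with $m$ customers decays like $m^{-1-\sigma}$ (Zipf's law).

In this paper we assume the rule only for the first $n$ customers, and obtain conclusions about $N$ customers for $N$ almost as large as $n^2$.

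- **The joint law.** Under infinite exchangeability, the first $N$ customers are forced to be close to the IBP in total variation once $n$ passes $\sqrt{N\log\Phi_N}$, and not before (Theorem 1). Equivalently, $n$ customers determine the process up to
$$N\sim\frac{n^2}{2\sigma\log n}\quad(\sigma>0),\qquad N\sim\frac{n^2}{\log\log n}\quad(\sigma=0).$$
- **The power laws.** For $\sigma>0$, Heaps' and Zipf's laws with their exact constants are forced if and only if $n/\sqrt N\to\infty$. Here it is enough that any $n$ of the $N$ customers follow the IBP (Theorem 2).

The results of [2] have been sharpened to almost sure laws [3] and central limit theorems [4], and extended to larger families of models [5, 6]. There are also characterizations of feature models through their probability functions or predictive rules [7, 8, 9]. These works impose their hypotheses at every sample size.

The closest work on extrapolation comes from elsewhere. Harris [13] used moment problems to bound the number of classes in a future sample. Linial and Nisan [10] showed that intersections of up to $n\gg\sqrt N$ events determine the probability of a union of $N$ events to small relative error. The positive half of Theorem 2 is a second-moment version of their idea. For a single exchangeable binary column, agreement on $n$ entries gives agreement on $N$ entries up to an error $N^{3/2}e^{-\Omega(n^2/N)}$ [11]; see also [12]. Theorem 1, our main result, concerns a growing number of columns whose dependence is not specified. To our knowledge no such result was known.

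Our approach is to show that the first $n$ customers fix the low-degree mixed moments of the dish frequencies, and that sampling $N$ rows damps the remaining degrees by about $e^{-n^2/2N}$. Adding this error over the dishes would cost a factor $\Phi_N$ and miss the threshold. We obtain the correct factor $\sqrt{\Phi_N}$ from an inequality that bounds the $\chi^2$ divergence in terms of itself. This use of positivity is modeled on Banaszczyk's tail bound for lattices [14], as applied to smoothing by Peikert [15].

Section 2 sets up the notation. Section 3 states and proves the two theorems, Section 4 gives consequences for featural models, and Section 5 discusses limitations. Three polynomial estimates are derived in the appendix.

## 2 Allocations and Poisson Counts

The parameters $\alpha,c,\sigma$ are fixed throughout. Constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on them.

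Let $Z_1,Z_2,\dots$ be random finite subsets of a standard Borel space of dishes. Among $N$ customers, the *column* of a dish $\theta$ is $\{i\le N:\theta\in Z_i\}$. The *allocation* is the multiset of nonempty columns, that is, the binary matrix up to the order of its columns. Every exchangeable feature allocation arises from an exchangeable sequence of such sets, by giving the features independent uniform labels [7]. Let $K_{N,m}$ be the number of columns of size $m$, and let $K_N=\sum_{m\ge1}K_{N,m}$. We call $X=(K_{N,1},\dots,K_{N,N})$ the *profile*.

The masses of the stable-beta process have Lévy measure
$$\nu(du)=\alpha\frac{\Gamma(1+c)}{\Gamma(1-\sigma)\Gamma(c+\sigma)}u^{-1-\sigma}(1-u)^{c+\sigma-1}du.$$
Thus $\beta(du)=u\,\nu(du)$ is $\alpha$ times the $\mathrm{Beta}(1-\sigma,c+\sigma)$ distribution. Write $P_N$ for the law of the IBP allocation. By [2] and the marking theorem [16], the numbers of columns equal to the various nonempty sets $S$ are independent Poisson variables under $P_N$, with means
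$$\int u^{|S|}(1-u)^{N-|S|}\nu(du).\tag{1}$$
The same description holds for Bernoulli sampling from any Lévy measure on $(0,1)$ with a finite first moment.

Put
$$b_{M,j}(u)=\binom Mj u^j(1-u)^{M-j},\qquad \varphi_m(u)=\binom Nm u^{m-1}(1-u)^{N-m},\qquad\lambda_m=\int\varphi_m\,d\beta .$$
Under $P_N$ the $K_{N,m}$ are independent $\mathrm{Poisson}(\lambda_m)$ variables, and $\Phi_N=\sum_m\lambda_m\ge\alpha$. For $\sigma=0$ we have $\Phi_N\sim\alpha c\log N$. For $\sigma>0$, Stirling's formula gives
$$\Phi_N\sim\frac{\alpha\Gamma(1+c)}{\sigma\Gamma(c+\sigma)}N^\sigma,\qquad \frac{\lambda_m}{\Phi_N}\to\frac{\sigma\Gamma(m-\sigma)}{\Gamma(1-\sigma)\,m!}.\tag{2}$$

We need two standard identities for the product Poisson law $P$ of the profile. Let $e_m$ be the $m$th unit vector and $D_m\psi(x)=\psi(x+e_m)-\psi(x)$. The first identity is
$$\mathbb E_P[X_m\psi(X)]=\lambda_m\mathbb E_P\,\psi(X+e_m).\tag{3}$$
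The second is the Fock space isometry [17]: for $\psi\in L^2(P)$,
$$\mathbb E_P\psi^2=\sum_{k\ge0}\frac{\|T_k\psi\|^2}{k!},\qquad T_k\psi(m_1,\dots,m_k)=\mathbb E_P\,D_{m_1}\cdots D_{m_k}\psi .\tag{4}$$
Here $T_0\psi=\mathbb E_P\psi$. Unmarked norms and inner products on $\{1,\dots,N\}^k$ use the weights $\lambda_{m_1}\cdots\lambda_{m_k}$.

## 3 Extensions of the Stable-beta Indian Buffet Process

An *$n$-extension* is an infinitely exchangeable sequence $Z_1,Z_2,\dots$ whose first $n$ terms have allocation law $P_n$. Nothing else is assumed about it. Writing $Q_N$ for its allocation law on $N$ customers, let
$$\Delta(n,N)=\sup_{n\text{-extensions}}d_{\rm TV}(Q_N,P_N).$$

**Theorem 1.** *Let $\alpha>0$, $0\le\sigma<1$ and $c>-\sigma$. There is a constant $C$ such that the following hold for $4\le n<N$.*

*(a) We have*
$$\Delta(n,N)\le C\sqrt{\Phi_N}\,\Big(1+\frac{n^2}{N}\Big)^{C}\exp\Big(-\frac{n^2}{2N}\Big).$$

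*(b) If also $N\ge C$ and $n\le N^{2/3}$, then*
$$\Delta(n,N)\ge\max\Big\{\frac{\min(1,\zeta)}C,\ 1-\frac{C}{\zeta^{2}}\Big\},\qquad \zeta=\sqrt{\Phi_N}\exp\Big(-\frac{n^2}{2N}-\frac{Cn}{\sqrt N}\Big).$$

*Consequently, for fixed $\delta\in(0,1)$ and $N\to\infty$,*
$$\Delta(n,N)\to\begin{cases}0&\text{if }n\ge(1+\delta)\sqrt{N\log\Phi_N},\\ 1&\text{if }n\le(1-\delta)\sqrt{N\log\Phi_N}.\end{cases}$$

The last assertion follows from (a) and (b), because $\Phi_N\to\infty$ and $\log\Phi_N=O(\log N)$. We describe the structure of an extension in Section 3.1, prove (a) in Section 3.2, and prove (b) in Section 3.3.

### 3.1 The de Finetti Measure of an Extension

By de Finetti's theorem, the sets $Z_i$ are iid given a random law $\pi$. Call $\theta$ an *atom* if $\pi(\theta\in Z)>0$. There are countably many atoms, with probabilities $u_1,u_2,\dots$. Call the other points of a row *dust*. Almost surely no dust point belongs to two rows. Let $Y$ be the number of dust points in a row and $\kappa=\mathbb E[Y\mid\pi]$. Since $|Z_1|$ is $\mathrm{Poisson}(\alpha)$, the variable $Y$ almost surely has all exponential moments given $\pi$.

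Broderick, Pitman and Jordan [7] deduce conditional independence of features from a probability function given at every sample size. We need this conclusion from finitely many rows, and use the recombination argument of population genetics [18].

**Lemma 1.** *In an $n$-extension with $n\ge4$, given $\pi$, a row contains the atoms independently, and $Y$ is an independent $\mathrm{Poisson}(\kappa)$ variable.*

*Proof.* For each dish, toss a fair coin to decide whether to exchange its entries in rows 1 and 2. Toss another for rows 3 and 4. Let $\tilde Z_1,\tilde Z_3$ be the new first and third rows. The mean (1) depends only on $|S|$, so each of the two operations preserves $P_4$. The pairs $(Z_1,Z_3)$, $(\tilde Z_1,Z_3)$ and $(\tilde Z_1,\tilde Z_3)$ therefore give the same expectation to the bounded function
$$h(Z,Z')=\mathbf 1\{|Z|=|Z'|\}\,2^{|Z\cap Z'|-|Z|}.$$
In each pair, the two sets are independent given $\pi$ and share only atoms. Also, $2^{|Z\cap Z'|}$ counts their common subsets. Combining the three expectations with coefficients $1,-2,1$ gives
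$$\mathbb E\sum_{w\ge0}\sum_I2^{-w}\Big(\Pr(|Z_1|=w,\ I\subseteq Z_1\mid\pi)-\Pr(|\tilde Z_1|=w,\ I\subseteq\tilde Z_1\mid\pi)\Big)^2=0,$$
where $I$ runs over finite sets of atoms. By inclusion–exclusion, these probabilities determine the joint law of the row size and the atom indicators. Hence, given $\pi$, the atom indicators and the dust count have the same joint law in $Z_1$ as in $\tilde Z_1$.

Let $g(I,i)=\mathbb E[\mathbf 1\{I\subseteq Z_1\}\binom Yi\mid\pi]$. The row $\tilde Z_1$ copies each atom's entry from row 1 or row 2 at random, and keeps each of their dust points with probability $1/2$. Therefore
$$g(I,i)=2^{-|I|-i}\sum_{I'\subseteq I}\sum_{j=0}^i g(I',j)\,g(I\setminus I',i-j).$$
When $|I|+i\ge2$, the coefficient of $g(I,i)$ on the right is $2^{1-|I|-i}<1$, and all other terms have smaller order. By induction, the only solution is $g(I,i)=\frac{\kappa^i}{i!}\prod_{l\in I}u_l$. Thus $\mathbb E[\mathbf 1\{I\subseteq Z_1\}(1+s)^Y\mid\pi]=e^{\kappa s}\prod_{l\in I}u_l$, which proves the lemma. ∎

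Given $\pi$, the atoms thus have independent $\mathrm{Binomial}(N,u_l)$ counts, and the dust adds $\mathrm{Poisson}(N\kappa)$ singleton columns. Given the profile, the columns are independent uniform subsets of the prescribed sizes, just as under $P_N$. So $d_{\rm TV}(Q_N,P_N)$ equals the distance between the laws $Q$ and $P$ of the profiles.

Set $u_0=0$, $v_0=\kappa$, and $v_l=u_l$ for $l\ge1$. Define a measure on $[0,1]^k$ by
$$\beta_k=\mathbb E\sum v_{l_1}\cdots v_{l_k}\,\delta_{(u_{l_1},\dots,u_{l_k})},$$
where the sum is over tuples in which no positive index is repeated. The expected number of ordered $k$-tuples of distinct dishes with counts $m_1,\dots,m_k$ is then
$$F_k(m_1,\dots,m_k)=\int\varphi_{m_1}\otimes\cdots\otimes\varphi_{m_k}\,d\beta_k .\tag{5}$$
This holds for every number of customers. With one customer, it shows that $\beta_k$ has mass $\alpha^k$. With $n$ customers, the left side is that of the IBP, and the functions $\varphi_m$ span the polynomials of degree at most $n-1$. We conclude that
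$$\int f_1\otimes\cdots\otimes f_k\,d\beta_k=\prod_{i=1}^k\int f_i\,d\beta\qquad\text{whenever every }\deg f_i\le n-1.\tag{6}$$
There is no restriction on $k$ in (6).

### 3.2 The Total Variation Bound

Let $V$ be the space of polynomials in $m$ of degree at most $n$ that vanish at $0$, viewed as functions on $\{1,\dots,N\}$. Let $\Pi$ be the orthogonal projection onto $V$ in $L^2(\lambda)$. Let $\mathcal C$ be the cone of vectors
$$y_m=\lambda_m^{-1}\int\varphi_m\,d\gamma,\qquad\gamma\text{ a finite nonnegative measure on }[0,1].$$
Taking $\gamma=\beta$ shows that the constant vector $\mathbf 1$ lies in $\mathcal C$. The next two estimates are proved in the appendix.

**Lemma 2.** *If $2\le n<N\le n^2$, then $\|y-\Pi y\|^2\le\eta^2\|y\|^2$ for every $y\in\mathcal C$, where $\eta^2=C(n^2/N)^Ce^{-n^2/N}$.*

**Lemma 3.** *There is a constant $C_1\ge1$ with the following property. For $N\ge2$ and $1\le m\le N$, some polynomial $g_m$ of degree at most $C_1\sqrt N$ satisfies $g_m\ge\varphi_m$ on $[0,1]$ and $\int g_m\,d\beta\le C_1\lambda_m$.*

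*Proof of Theorem 1(a).* We may assume $n-1\ge C_1\sqrt N$, since otherwise the bound exceeds one for large $C$. Fix an $n$-extension. Put $\rho(x)=Q(x)/P(x)$, $|x|=\sum_mx_m$, and $\chi=\mathbb E_P\rho^2\ge1$.

*A crude bound.* By (5), (6) and Lemma 3, $F_k(m_1,\dots,m_k)\le\prod_iC_1\lambda_{m_i}$. Choosing a list in which each $m$ occurs $x_m$ times gives $Q(x)\prod_mx_m!\le\prod_m(C_1\lambda_m)^{x_m}$. Hence
$$\rho(x)\le e^{\Phi_N}C_1^{|x|}.$$
In particular, $\rho$ and all its differences lie in $L^2(P)$. Jensen's inequality for the probability measure $\rho^2P/\chi$ gives
$$\chi^{-1}\,\mathbb E_P\big[|X|\rho^2\big]\le\log\Big(\chi^{-1}\mathbb E_P\big[e^{|X|}\rho^2\big]\Big)\le(1+eC_1^2)\,\Phi_N.\tag{7}$$

*The low degrees vanish.* Repeated use of (3) shows that
$$r_k(m_1,\dots,m_k):=\mathbb E_P\,\rho(X+e_{m_1}+\dots+e_{m_k})=\frac{F_k(m_1,\dots,m_k)}{\lambda_{m_1}\cdots\lambda_{m_k}}.$$
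For $a\in V$, the function $\sum_ma(m)\varphi_m(u)=u^{-1}\mathbb E\,a(\mathrm{Binomial}(N,u))$ is a polynomial of degree at most $n-1$. So (5) and (6) give
$$\langle r_k,a_1\otimes\cdots\otimes a_k\rangle=\prod_i\langle\mathbf 1,a_i\rangle\qquad(a_1,\dots,a_k\in V).$$
Now $T_k\rho=\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}r_{|I|}((m_i)_{i\in I})$. Apart from the sign, every summand has the same inner product with $a_1\otimes\cdots\otimes a_k$. Thus $\Pi^{\otimes k}T_k\rho=0$ for $k\ge1$.

Let $\Pi_i$ denote $\Pi$ acting on the $i$th coordinate. These projections commute, so $\mathrm{Id}-\Pi^{\otimes k}\le\sum_i(\mathrm{Id}-\Pi_i)$. As $T_k\rho$ is symmetric,
$$\|T_k\rho\|^2\le k\,\|(\mathrm{Id}-\Pi_1)T_k\rho\|^2.$$
Write $D\rho(x)=(D_m\rho(x))_m$. Applying (4) first to $\rho$, and then to each coordinate of $(\mathrm{Id}-\Pi)D\rho$, we obtain
$$\chi-1\le\sum_{k\ge1}\frac{\|(\mathrm{Id}-\Pi_1)T_k\rho\|^2}{(k-1)!}=\mathbb E_P\big\|(\mathrm{Id}-\Pi)D\rho(X)\big\|^2.\tag{8}$$

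*Positivity.* Fix $x$, and consider the vector $\rho^+(x)=(\rho(x+e_m))_m$. We have
$$P(x)\,\lambda_m\,\rho(x+e_m)=(x_m+1)\,Q(x+e_m).$$
The right side is the expected number of dishes of count $m$ whose removal leaves the profile $x$. Let $X^{-l}$ be the profile without atom $l$. By Lemma 1, and (3) for the Poisson dust count, this expectation is
$$\mathbb E\Big[\sum_{l\ge1}u_l\varphi_m(u_l)\Pr(X^{-l}=x\mid\pi)+\kappa\,\varphi_m(0)\Pr(X=x\mid\pi)\Big].$$
This is the integral of $\varphi_m$ against a finite nonnegative measure that does not depend on $m$. Hence $\rho^+(x)\in\mathcal C$.

*Conclusion.* We have $D\rho(x)=\rho^+(x)-\rho(x)\mathbf 1$, and Lemma 2 applies to both terms. By (3), $\mathbb E_P\|\rho^+(X)\|^2=\mathbb E_P[|X|\rho^2]$. Combining (7) and (8),
$$\chi-1\le2\eta^2\Big(\mathbb E_P\big[|X|\rho^2\big]+\Phi_N\chi\Big)\le C\eta^2\Phi_N\,\chi .$$
If $C\eta^2\Phi_N\le1/2$, then $\chi-1\le2C\eta^2\Phi_N$, and so $d_{\rm TV}(Q,P)\le\frac12\sqrt{\chi-1}\lesssim\eta\sqrt{\Phi_N}$. Otherwise the bound $d_{\rm TV}(Q,P)\lesssim\eta\sqrt{\Phi_N}$ is trivial. ∎

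### 3.3 A Perturbed Stable-beta Process

For the lower bound we add to $\nu$ an oscillation that leaves the law of $n$ customers unchanged. Write $u=\sin^2(t/2)$ with $0\le t\le\pi$. Polynomials in $u$ are then exactly the even trigonometric polynomials in $t$, with the same degree. The Fejér kernel
$$J_i(t)=\frac{\sin^2(it/2)}{\sin^2(t/2)}$$
has degree $i-1$ and nonnegative Fourier coefficients. It satisfies $J_i(t)\le\min(i^2,\pi^2/t^2)$, and $J_i(t)\gtrsim i^2$ for $t\le1/i$. The following estimate is proved in the appendix.

**Lemma 4.** *Let $1\le L\le N/2$ and $z=L/\sqrt{N-L}$. Then $\cos Lt=\sum_{m=0}^Na_mb_{N,m}(u)$ with $\max_m|a_m|\lesssim(1+z)e^{z^2/2}$.*

*Proof of Theorem 1(b).* Let $d=\lceil\sqrt N\rceil$ and $q=\lceil c+\sigma\rceil$, and define
$$G(t)=\epsilon_0\cos^{2q}(t/2)\sum_{i=1}^d i^{2\sigma-4}J_i(t)^2.$$
Splitting the sum at $i=1/t$ shows that it is $\lesssim t^{-1-2\sigma}$. In the variable $t$, the density of $\nu$ is $\asymp t^{-1-2\sigma}(\pi-t)^{2c+2\sigma-1}$. We can therefore fix $\epsilon_0>0$, independently of $N$, so that $G$ lies below this density. The degree of $G$ is $\ell=2(d-1)+q$, and
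$$\int_0^\pi G\,dt\gtrsim\sum_{i\le d}i^{2\sigma-1}\asymp\Phi_N,\qquad G(0)\asymp N^{\sigma+1/2}.\tag{9}$$

Set $L=n+\ell+1$. Let $\tau$ be the signed measure $G(t)\cos(Lt)\,dt$, transported to the variable $u$, and put $\nu'=\nu+\tau$. Then $0\le\nu'\le2\nu$. By orthogonality of cosines, $\tau$ annihilates all polynomials of degree at most $n$. By (1), Bernoulli sampling from a completely random measure with Lévy measure $\nu'$ and a smooth base distribution is an $n$-extension.

Its profile has independent Poisson coordinates with means $\lambda_m+\tau_m$, where $\tau_m=\int b_{N,m}\,d\tau$. Note that $\sum_{m=0}^N\tau_m=0$. For large $N$ we have $L\le N/2$, so with $a_m$ as in Lemma 4,
$$\frac12\int_0^\pi G\,dt=\int\cos(Lt)\,d\tau=\sum_{m=0}^Na_m\tau_m\le2\max_m|a_m|\sum_{m=1}^N|\tau_m|.$$
Since $L\le n+C\sqrt N$ and $n\le N^{2/3}$, we have $z^2\le n^2/N+C(1+n/\sqrt N)$. Together with (9), this yields $\sum_{m\ge1}|\tau_m|\gtrsim\zeta\sqrt{\Phi_N}$, provided the constant in $\zeta$ is large enough.

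Take $U$ to be $\{m\ge1:\tau_m>0\}$ or $\{m\ge1:\tau_m<0\}$, whichever carries more of this sum. The statistic $\sum_{m\in U}K_{N,m}$ is Poisson under both processes. Its two means $\mu<\mu'$ are at most $2\Phi_N$ and satisfy $\mu'-\mu\gtrsim\zeta\sqrt{\Phi_N}$. Chebyshev's inequality gives $\Delta\ge1-C\zeta^{-2}$.

At $j=\lfloor\mu\rfloor$, the two distribution functions differ by $\int_\mu^{\mu'}e^{-s}s^j/j!\,ds$. By Stirling's formula, the integrand is $\gtrsim(1+\mu)^{-1/2}$ on $[\mu,\mu+\sqrt{1+\mu}]$. Hence $\Delta\gtrsim\min(1,\zeta)$. ∎

### 3.4 Power-law Properties

The power laws need fewer customers than the joint law does, and they do not need exchangeability.

**Theorem 2.** *Let $0<\sigma<1$ and $n=n(N)\le N$.*

*(a) For each $N$, let $Z_1,\dots,Z_N$ be random finite sets, any $n$ of which have allocation law $P_n$. If $n/\sqrt N\to\infty$, then for each fixed $m\ge1$,*
$$\frac{K_N}{\Phi_N}\to1,\qquad\frac{K_{N,m}}{\Phi_N}\to\frac{\sigma\Gamma(m-\sigma)}{\Gamma(1-\sigma)\,m!}\qquad\text{in }L^2.$$

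*(b) For every $R>0$ there is $\epsilon>0$ such that, if $N$ is large and $n\le R\sqrt N$, some $n$-extension has $K_N$ Poisson with mean at most $(1-\epsilon)\Phi_N$.*

*Proof.* (a) Let $a(j)$ be $\mathbf 1\{j\ge1\}$ or $\mathbf 1\{j=m\}$. We first approximate $a$ by a polynomial.

There is a continuous function on $[0,1]$ whose value at $e^{-j}$ is $a(j)$ for every integer $j\ge0$. By the Weierstrass theorem, $a$ is a uniform limit of finite linear combinations of the functions $e^{-lj}$, $l=0,1,\dots$. For fixed $l\ge1$, the difference $e^{-lj}-(1-j/N)^{lN}$ tends to zero uniformly over $0\le j\le N$. Moreover, $x^s$ is within $2e^{-d^2/2s}$ of a polynomial of degree at most $d$ on $[-1,1]$ [19]. (Truncate the Fourier series of $\cos^s t$ and use Hoeffding's inequality.)

So for fixed $\epsilon\in(0,1/2)$ and large $N$, there is a polynomial $p$ of degree at most $n/2$ with $|p-a|\le\epsilon$ on $\{0,\dots,N\}$. By starting from $\epsilon/2$ and subtracting a constant, we may take $p(0)=0$.

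Let $S_p=\sum_{j\ge1}p(j)K_{N,j}$, and define $S_a$ likewise. The polynomial $p$ is a combination of $\binom ji$ for $1\le i\le n/2$, and
$$\sum_j\binom jiK_{N,j}=\sum_{|I|=i}\Big|\bigcap_{l\in I}Z_l\Big|.$$
Every term in the expansions of $S_p$ and $S_p^2$ therefore involves at most $n$ customers. So $S_p$ has the same mean and variance as under the IBP, namely $\sum_jp(j)\lambda_j$ and $\sum_jp(j)^2\lambda_j\le4\Phi_N$.

Also $|S_p-S_a|\le\epsilon K_N$. For $a(j)=\mathbf 1\{j\ge1\}$ this gives $K_N\le2S_p$, and hence $\|K_N\|_{L^2}\lesssim\Phi_N$. For either choice of $a$, it follows that
$$\Big\|S_a-\sum_ja(j)\lambda_j\Big\|_{L^2}\lesssim\epsilon\Phi_N+\sqrt{\Phi_N}.$$
Divide by $\Phi_N$, use (2), and let $N\to\infty$ and then $\epsilon\to0$.

(b) Use the measure $\nu'$ of Section 3.3. The count $K_N$ is Poisson, with mean
$$\Phi_N-\int_0^\pi\cos^{2N}(t/2)\,G(t)\cos(Lt)\,dt.$$
The Fourier coefficients $G_j$ of $G$ are nonnegative, vanish for $|j|>\ell$, and sum to $G(0)$. The integral therefore equals
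$$\pi\sum_{|j|\le\ell}G_j\,4^{-N}\binom{2N}{N+L-j}\ \ge\ \pi\,G(0)\,4^{-N}\binom{2N}{N+L+\ell}.$$
Here $L+\ell\le(R+C)\sqrt N$. By (9) and Stirling's formula, the right side is at least $N^\sigma$ times a positive constant depending on $R$. ∎

In Theorem 1, by contrast, exchangeability of the $N$ rows alone would not be enough. To see this, let $\sigma>0$ and $n=o(N)$. Let $U$ be the sum of a $\mathrm{Binomial}(n+1,\frac12)$ variable and an independent uniform variable on $\{n+1,\dots,2n\}$. On the range $n<m\le3n+1$ we have $\lambda_m\asymp N^\sigma n^{-1-\sigma}$. Put
$$h=n\min_{n<m\le3n+1}\lambda_m\asymp(N/n)^\sigma,\qquad\lambda'_m=\lambda_m+(-1)^mh\Pr(U=m)\ge0 .$$
Draw independent $\mathrm{Poisson}(\lambda_m')$ numbers of uniform columns of each size $m$. The resulting $N$ rows are exchangeable.

The generating function of $\lambda'-\lambda$ has a zero of order $n+1$ at $1$, so $\lambda'-\lambda$ annihilates polynomials of degree at most $n$. The probability that a uniform column of size $m$ has a given pattern on $n$ rows is such a polynomial in $m$. Hence any $n$ rows have law $P_n$. However, the number of columns of even size in the above range is Poisson with mean $O(h)$ under both laws, and the two means differ by $h/2$. The distance from $P_N$ therefore tends to one.

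## 4 Consequences for Featural Models

In a latent feature model, each column receives an independent parameter from a base distribution, and the data are generated from the matrix and these parameters. This is a Markov kernel applied to the allocation. Replacing the IBP prior by any $n$-extension thus changes the joint law of the allocation and the data for $N$ objects by at most $\Delta(n,N)$, whatever the likelihood. By the triangle inequality, the two posteriors over allocations are within $2\Delta(n,N)$ of each other on average over the data.

In the word occurrence model of [2] the matrix itself is observed, with documents as rows and word types as columns. Let $\sigma>0$, and consider any infinitely exchangeable model that agrees with the IBP on $(1+\delta)\sqrt{\sigma N\log N}$ documents. By Theorem 1, no test on $N$ documents can asymptotically distinguish it from the IBP. In particular, its numbers of words occurring in $1,2,\dots,N$ documents are jointly close to independent Poisson variables, and $(K_N-\Phi_N)/\sqrt{\Phi_N}$ is asymptotically standard normal. With $1-\delta$ in place of $1+\delta$, the model of Section 3.3 can be told apart from the IBP by a single count.

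## 5 Discussion

We have determined how much of the three-parameter rule is needed to reach the conclusions of [2] for $N$ customers. For $\sigma>0$, the power laws are forced exactly when $n/\sqrt N\to\infty$. Under infinite exchangeability the whole allocation law is forced at the threshold $\sqrt{\sigma N\log N}$, which becomes $\sqrt{N\log\log N}$ for the beta process.

The hypothesis is exact equality of laws on $n$ customers. Our results do not say that one observed sample of $n$ rows predicts nearly $n^2$ further rows. In the species setting, that statistical problem has a horizon of order $n\log n$ [20].

Two questions remain open. The bounds in Theorem 1 share their leading exponent but differ in lower-order factors, so they do not give the limiting shape of $\Delta$ at the threshold. Also, Lemma 2 relies on the beta form of $u\,\nu(du)$, and we do not know which other Lévy measures have the same threshold.

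## A Derivation of the Polynomial Estimates

For fixed $A,B>0$, the beta-binomial weights satisfy
$$w_{M,j}=\binom Mj\frac{(A)_j(B)_{M-j}}{(A+B)_M}\asymp M^{1-A-B}(j+1)^{A-1}(M-j+1)^{B-1},\tag{10}$$
uniformly over $M\ge1$ and $0\le j\le M$. Below, $A$ and $B$ depend only on $c$ and $\sigma$.

### A.1 Proof of Lemma 2

We first prove a statement about binomial mixtures. Let $2\le n\le M\le n^2$, let $\gamma$ be a finite nonnegative measure on $[0,1]$, and let $f_j=w_{M,j}^{-1}\int b_{M,j}\,d\gamma$. We claim that, in the norm of $L^2(w_M)$,
$$\min_{\deg p\le n-1}\|f-p\|_w^2\le C(n^2/M)^Ce^{-n^2/M}\,\|f\|_w^2 .\tag{11}$$

Let $p_k$ and $h_k$ be the orthonormal polynomials of $\mathrm{Beta}(A,B)$ and of $w_M$, with positive leading coefficients. The classical beta-binomial expansion [21] is
$$\frac{b_{M,j}(u)}{w_{M,j}}=\sum_{k=0}^Ms_{M,k}\,p_k(u)h_k(j),\qquad s_{M,k}^2=\prod_{i=0}^{k-1}\frac{M-i}{M+A+B+i}.$$
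Indeed, binomial expectation and its adjoint, posterior expectation, both preserve degrees. They multiply a leading coefficient of degree $k$ by $M!/(M-k)!$ and by $1/(M+A+B)_k$ respectively.

With $\gamma_k=\int p_k\,d\gamma$, we therefore have
$$\|f\|_w^2=S(M):=\sum_{k\le M}s_{M,k}^2\gamma_k^2=\iint H_M\,d\gamma\,d\gamma,\qquad H_M(u,v)=\sum_j\frac{b_{M,j}(u)b_{M,j}(v)}{w_{M,j}}.$$

We next show that $S$ grows at most polynomially. Uniformly over $x\in[0,1]$, with $\bar x=1-x$,
$$H_M(x,x)\asymp M^{A+B-1}(1+Mx)^{1-A}(1+M\bar x)^{1-B}(1+Mx\bar x)^{-1/2}.\tag{12}$$
For the upper bound, use $\max_jb_{M,j}(x)\lesssim(1+Mx\bar x)^{-1/2}$. The remaining sum $\sum_jb_{M,j}(x)/w_{M,j}$ is bounded by (10), the Cauchy–Schwarz inequality, and the binomial moment bound
$$\sum_j(1+j)^sb_{M,j}(x)\le C_s(1+Mx)^s,$$
which holds for every real $s$. For the lower bound, restrict the sum to $|j-Mx|\le2\sqrt{Mx\bar x}$. This set has binomial probability at least $3/4$ and at most $1+4\sqrt{Mx\bar x}$ elements. On it, $1+j\asymp1+Mx$ and $1+M-j\asymp1+M\bar x$. Now (10) and Cauchy–Schwarz complete the proof of (12).

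Let $R=\sqrt{uv}+\sqrt{(1-u)(1-v)}\le1$. If $R=0$, then $H_M(u,v)=0$ for all $M\ge1$. Otherwise put $x=\sqrt{uv}/R$. Then $b_{M,j}(u)b_{M,j}(v)=R^{2M}b_{M,j}(x)^2$, so that
$$H_M(u,v)=R^{2M}H_M(x,x).$$
By (12), $H_{M'}\le C(M'/M)^CH_M$ pointwise whenever $M'\ge M$. Since $\gamma$ is nonnegative,
$$S(M')\le C(M'/M)^C\,S(M).\tag{13}$$

Take $M'=n^2$. The ratio $s_{M,k}/s_{M',k}$ is nonincreasing in $k$, so the left side of (11) is
$$\sum_{k=n}^Ms_{M,k}^2\gamma_k^2\le\frac{s_{M,n}^2}{s_{M',n}^2}\,S(M').$$
From $\frac{M-i}{M+i}\le e^{-2i/M}$ we get $s_{M,n}^2\le e^{-n(n-1)/M}\le e^{1-n^2/M}$. Also
$$s_{M',n}^{-2}=\prod_{i<n}\Big(1+\frac{A+B+2i}{n^2-i}\Big)\le C.$$
Together with (13), this proves (11).

To deduce the lemma, take $M=N-1$, $j=m-1$ and $(A,B)=(2-\sigma,c+\sigma)$. Evaluating the beta integral that defines $\lambda_m$ shows that $W_m=m(m-\sigma)\lambda_m$ is proportional to $w_{M,m-1}$. Moreover $W_m\asymp m^2\lambda_m$.

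Let $y\in\mathcal C$ and $x_m=\lambda_my_m=\int\varphi_m\,d\gamma$. Both $(mx_m)_m$ and $(x_m)_m$ are nonnegative mixtures of the vectors $(b_{M,m-1}(v))_m$, because
$$m\varphi_m(u)=Nb_{M,m-1}(u),\qquad\varphi_m(u)=\frac{N(1-u)^N}{u}\int_0^u\frac{b_{M,m-1}(v)}{(1-v)^{N+1}}\,dv\quad(0<u<1).$$
The second identity follows on substituting $v/(1-v)$, and its mixing measure has mass $\sum_m\varphi_m(u)\le N$. At the endpoints, $\varphi_m(0)=Nb_{M,m-1}(0)$ and $\varphi_m(1)=b_{M,m-1}(1)$.

Hence (11) applies to $f_m=mx_m/W_m$ and to $\tilde f_m=x_m/W_m$. These satisfy
$$y_m=m(f_m-\sigma\tilde f_m),\qquad0\le\tilde f_m\le f_m\le\frac{y_m}{(1-\sigma)m},$$
so their $L^2(W)$ norms are $\lesssim\|y\|$. Let $p$ and $\tilde p$ be their best approximations of degree at most $n-1$. Then $m(p-\sigma\tilde p)\in V$, and
$$\|y-m(p-\sigma\tilde p)\|^2\lesssim\|f-p\|_W^2+\|\tilde f-\tilde p\|_W^2\lesssim(n^2/N)^Ce^{-n^2/N}\|y\|^2.$$
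This proves the lemma. ∎

### A.2 Proof of Lemma 3

Take $M=N-1$, $j=m-1$ and $(A,B)=(1-\sigma,c+\sigma)$. Then $\varphi_m=(N/m)b_{M,j}$ and $\lambda_m=\alpha(N/m)w_{M,j}$. It suffices to find a polynomial $g\ge b_{M,j}$ of degree $O(\sqrt M)$ with $\int g\,d\beta\lesssim w_{M,j}$.

Write $u=\sin^2(t/2)$ and $x=j/M=\sin^2(t_0/2)$. The weighted inequality between arithmetic and geometric means gives
$$\frac{b_{M,j}(u)}{b_{M,j}(x)}\le\Big(\sqrt{ux}+\sqrt{(1-u)(1-x)}\Big)^{2M}=\cos^{2M}\frac{t-t_0}2\le e^{-M(t-t_0)^2/4}.$$

Let $d=\lceil\sqrt M\rceil$ and $\Psi=d^{-3}\sum_{i\le d}J_i$. For $|t|\le\pi$ we have $\sum_{i\le d}\sin^2(it/2)\asymp d\min(1,d^2t^2)$. The lower bound here follows from $|\sin(it/2)|\ge i|t|/\pi$ when $d|t|\le\pi$, and from $\sum_{i\le d}\cos it\le\pi/(2|t|)\le d/2$ otherwise. Thus $\Psi(t)\asymp(1+d|t|)^{-2}$ on $[-\pi,\pi]$.

Fix an integer $q$ with $2q\ge|2A-1|+|2B-1|+2$. For $C$ large enough,
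$$g=C\,b_{M,j}(x)\big(\Psi(t-t_0)^q+\Psi(t+t_0)^q\big)$$
majorizes $b_{M,j}$. It is even in $t$, so it is a polynomial in $u$ of degree at most $qd$. The distance from $t+t_0$ to $2\pi\mathbb Z$ is at least $|t-t_0|$, so $g\lesssim b_{M,j}(x)(1+d|t-t_0|)^{-2q}$ on $[0,\pi]$.

Divide $[0,\pi]$ into $d$ equal intervals $I_1,\dots,I_d$, with $t_0\in I_{l_0}$. The density of $\beta$ in the variable $t$ is $\asymp t^{2A-1}(\pi-t)^{2B-1}$. Therefore
$$\beta(I_l)\asymp d^{1-2A-2B}\,l^{2A-1}(d+1-l)^{2B-1}\lesssim(1+|l-l_0|)^{2q-2}\beta(I_{l_0}).$$
Summing over $l$ gives $\int g\,d\beta\lesssim b_{M,j}(x)\,\beta(I_{l_0})$.

Finally, $l_0\asymp\sqrt{j+1}$ and $d+1-l_0\asymp\sqrt{M-j+1}$, while Stirling's formula gives $b_{M,j}(x)\asymp\sqrt{M/((j+1)(M-j+1))}$. By (10), $b_{M,j}(x)\,\beta(I_{l_0})\asymp w_{M,j}$. ∎

### A.3 Proof of Lemma 4

Here $\mathrm i$ denotes the imaginary unit. The expansion exists because the $b_{N,m}$ form a basis of the polynomials of degree at most $N$. Evaluating at $u=0$ and $u=1$ gives $|a_0|=|a_N|=1$.

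With $s=\tan(t/2)$ we have $1-u=(1+s^2)^{-1}$ and $e^{\mathrm it}=(1+\mathrm is)/(1-\mathrm is)$. Hence $\binom Nma_m$ is the coefficient of $s^{2m}$ in $(1+\mathrm is)^{N+L}(1-\mathrm is)^{N-L}$.

For $0<m<N$, put $x=m/N$ and apply Cauchy's formula on the circle $s=\sqrt{x/(1-x)}\,e^{\mathrm i\omega}$. On this circle $|1\pm\mathrm is|^2=(1\mp y)/(1-x)$, where $y=2\sqrt{x(1-x)}\sin\omega$. We obtain
$$|a_m|\,b_{N,m}(x)\le\frac1{2\pi}\int_0^{2\pi}e^{\psi(y)}d\omega,\qquad\psi(y)=\frac{N+L}2\log(1-y)+\frac{N-L}2\log(1+y).$$
Now $\psi(0)=0$, $\psi'(0)=-L$, and $\psi''\le-(N-L)$ on $(-1,1)$. With $R=2\sqrt{(N-L)x(1-x)}$, it follows that
$$\psi(y)\le-Ly-\tfrac12(N-L)y^2=\tfrac12z^2-\tfrac12(R\sin\omega+z)^2.$$

The function $k(v)=\exp(-\frac12\max(v-z,0)^2)$ is nonincreasing on $[0,\infty)$, and $e^{\psi(y)}\le e^{z^2/2}k(R|\sin\omega|)$. Since $\sin\omega\ge2\omega/\pi$ on $[0,\pi/2]$,
$$|a_m|\,b_{N,m}(x)\le\frac{e^{z^2/2}}R\int_0^\infty k(v)\,dv\le\frac{(z+2)e^{z^2/2}}{R}.$$
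By Stirling's formula and $L\le N/2$, we have $b_{N,m}(x)\asymp1/R$. The lemma follows. ∎
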